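# EXACT MINIMAX EFFICIENCY IN MULTIVARIATE VARYING INDEX MODELS WITH NORMAL MIXTURE ERRORS AND LOGARITHMICALLY MANY RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Zhu and Ma estimate the index of a multivariate varying index model by profile least squares, weighted with the inverse error covariance. We determine how far this efficiency can be improved when the number $r$ of responses is of order $\log n$. We assume smooth links, a regular design with an intercept, a known structural dimension, and errors independent of the covariates. Each error is a standard normal measurement error plus a light-tailed subject effect of unknown law. The covariance of this effect is bounded by a known matrix $T$ with eigenvalues bounded away from zero and infinity. For bounded losses we prove a local asymptotic minimax bound and attain it with an asymptotically normal estimate. If $\det(I+T)\ge n^2$, no estimate improves uniformly on the weighted least squares covariance, even when the Fisher information of the errors is known to be nearly maximal. Otherwise, with the same knowledge, the minimax covariance is obtained by replacing the inverse error covariance with $(1-w)I+w(I+T/w)^{-1}$, where $\det(I+T/w)=n^2$. For $T=\tau I$ we find the minimax covariance at every scalar level of Fisher information. The largest guaranteed gain over all $\tau$ is the factor $\cosh^2(r^{-1}\log n)$.

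KEY WORDS: adaptive estimation; central mean subspace; channel capacity; minimax lower bound; multivariate responses.

## 1. INTRODUCTION

Many studies record several responses on each subject, and a joint analysis is often more efficient than separate ones. Let $y\in\mathbb R^r$ be the response vector, $x\in\mathbb R^p$ the covariates and $z=(Z_1,\dots,Z_q)^\top$ the controlling variables. To detect nonlinear interactions between $x$ and $z$, Fan, Zhu and Ma (2017) introduced the multivariate adaptive varying index model
$$y=\sum_{k=1}^q m_k(\beta^\top x)Z_k+\varepsilon .\tag{1.1}$$
The links $m_k$ are unknown, and the $p\times d$ matrix $\beta$ spans the partial central mean subspace (Li, Cook and Chiaromonte, 2003). For fixed $r$, they estimate $\beta$ by profile least squares with a weight matrix $W$. Their Theorem 2 favours the inverse error covariance $W=\Sigma^{-1}$. This choice gives the asymptotic covariance $A_{\Sigma^{-1}}^{-1}$, where $A_W$ is linear in $W$.

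Such a weight uses only second moments. If the errors are independent of the covariates and have density $f$, the theory of adaptive estimation (Stone, 1975; Bickel, 1982) suggests replacing $\Sigma^{-1}$ with the Fisher information $\mathcal I(f)$, which may be much larger. However, each additional response makes $f$ harder to learn. We ask how much of this improvement can be guaranteed when
$$\varepsilon=\xi+\eta,\qquad \eta\sim\mathcal N(0,I),\qquad E\xi=0,\qquad E\xi\xi^\top\le T.\tag{1.2}$$
Here $\xi$ is a subject effect of unknown law and $\eta$ is an independent measurement error. Any known nonsingular measurement covariance can be reduced to $I$ by transforming $y$. From now on $\Sigma=I+T$, so that $\Sigma^{-1}\le\mathcal I(f)\le I$.

Existing results do not answer this question. Gupta, Lee and Price (2023) attain a smoothed Fisher information in finite samples for univariate symmetric location. Feng et al. (2024) obtain optimal convex losses for univariate errors. For multivariate errors, Hodgson, Linton and Vorkink (2002) impose elliptical symmetry, and Ding et al. (2026) compare optimal transport rank estimates with least squares. For normal mixtures, Saha and Guntuboyina (2020) bound the squared Hellinger risk by $C_r(\log n)^{r+1}/n$ in several settings, which is uninformative when $r$ is of order $\log n$. We know of no exact efficiency bound for an unknown error law in that regime, even in linear regression.

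We give such a bound under conditions (C1)–(C4) below, which require smooth links, a regular design, known $d$ and $T$, light tails and $r\asymp\log n$. The answer depends on
$$w=\max\{t\in(0,1]:\det(I+T/t)\ge n^2\}.\tag{1.3}$$
Informally, $w$ is the largest fraction of subjects whose effects can have a law too complex to learn. Weighted least squares remains minimax as long as the guaranteed Fisher information is at most $wI+(1-w)\Sigma^{-1}$. It is uniformly improvable once that level is exceeded by a fixed multiple of $I$. In particular, no uniform improvement is possible when $\log n\le\frac12\log\det\Sigma$. The right side is the Shannon capacity of the channel (1.2).

The lower bound uses the random codes of Shannon (1948). Goldfeld et al. (2020) used channel codes to show that estimating the entropy of a normal mixture needs exponentially many observations. The upper bound uses soft covering (Wyner, 1975), in the importance sampling form of Chatterjee and Diaconis (2018). It also uses score matching (Hyvärinen, 2005; Ghosh et al., 2025) and the sample splitting one-step construction of Bickel (1982). Our contribution is the exact relation between the information that the errors contain and the information that can be used.

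Section 2 presents the estimate, the lower bound and the minimax weights. Section 3 evaluates the resulting efficiencies, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. METHODOLOGY DEVELOPMENT

As in Fan, Zhu and Ma (2017), write $\beta=(I_d,\beta_{-d}^\top)^\top$ and $x=(x_d^\top,x_{-d}^\top)^\top$. The parameter of interest is $\theta=\mathrm{vec}(\beta_{-d})$. The integers $q$ and $1\le d<p$ are fixed and known. Put $U=\beta^\top x$, $M=(m_1,\dots,m_q)$ and $\mu=M(U)z$. We observe $n$ independent copies of $(x,z,y)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the corresponding $L^2$ norm. Matrix inequalities are in the Loewner order, and matrix remainders such as $o(1)$ are in operator norm. Positive constants $c,C$ do not depend on $n$.

Let $\Pi_\theta$ be the $L^2$ projection onto the functions $\alpha(U)^\top z$, applied to each entry of a matrix. Define
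$$G=\frac{\partial\mu}{\partial\theta^\top}=\sum_{k=1}^q m_k^{(1)}(U)Z_k\otimes x_{-d}^\top,\qquad \widetilde G=G-\Pi_\theta G,\qquad A_W=E(\widetilde G^\top W\widetilde G).$$
If $x$ and $z$ are independent, $\widetilde G$ is obtained by replacing $x_{-d}$ with $x_{-d}-E(x_{-d}\mid U)$. In that case $A_W$ is exactly the matrix of Fan, Zhu and Ma (2017).

We work under the following conditions.

(C1) (*The Design*) The law of $(x,z)$ is unknown and does not depend on $n$. The vector $z$ is bounded, $Z_1=1$, and $E(zz^\top)$ is nonsingular. Given $z$, the vector $x$ has a density on $[0,1]^p$ that lies between $c$ and $C$.

(C2) (*The Links*) Let $s>2+d/2$ be an integer. For $M\in C^s(\mathbb R^d)$, let $\|M\|_s$ be the supremum of the Frobenius norms of its partial derivatives of orders $0,\dots,s$. For known $s$ and $C_0$, the pair $(\theta,M)$ lies in $\Theta=\{|\theta|\le C_0,\ \|M\|_s\le C_0\}$. In addition, $A_I\ge cI$.

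(C3) (*The Errors*) The error is independent of $(x,z)$. Its density belongs to the class $\mathcal F$ defined by (1.2) and $E\exp(|\xi|/r)\le2$. The matrix $T$ is known and $cI\le T\le CI$.

(C4) (*The Number of Responses*) $c\log n\le r\le C\log n$.

Condition (C1) allows categorical and continuous controls that depend on $x$. Condition (C2) keeps the total signal bounded as $r$ grows. The tail requirement in (C3) is weak, because $E|\xi|^2=O(r)$. Conditions (C3) and (C4) imply that $w\ge c$.

Our estimate learns the error score inside an ellipsoid and uses a linear score outside it. Let $K=(I+T/w)^{-1}$ and $\kappa=r^{3/4}$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Put
$$\chi(e)=\chi_0\{(e^\top Ke-r)/\kappa\}\ \text{ if } w<1,\qquad \chi\equiv0\ \text{ if } w=1.$$
Let $N=\lceil ne^{-\kappa/8}\rceil$, and let $\mathcal A$ be the set of $N$-tuples of points of $n^{-1}\mathbb Z^r$ with norm at most $r^3$. With $\phi$ the standard normal density on $\mathbb R^r$, define
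$$\rho_a(e)=e-\sum_{j=1}^N a_j\phi(e-a_j)\Big/\sum_{j=1}^N\phi(e-a_j).$$
Split the data into three parts of size $n_0=\lfloor n/\log n\rfloor$ and a fourth of size $n_1=n-3n_0$. The procedure has five steps.

1. Take a smallest subset of $\Theta$ whose regression functions approximate all those of $\Theta$ uniformly within $n^{-s/(2s+d)}$. Minimize the residual sum of squares of the first part over this subset. Denote the resulting quantities by $\check\theta,\check M,\check U,\check\mu,\check G$, and put $\check\varepsilon_i=y_i-\check\mu_i$.

2. Choose $\hat a\in\mathcal A$ to minimize the average of $\chi^2|\rho_a|^2-2\,\mathrm{div}(\chi^2\rho_a)$ over the residuals of the second part. Put $b(e)=(\chi(e)\rho_{\hat a}(e)^\top,e^\top)^\top$.

3. On the third part, let $\widehat D$ be the average Jacobian $\nabla b(\check\varepsilon_i)$ and $\widehat\Omega$ the sample covariance of $b(\check\varepsilon_i)$. Put
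$$\widehat L=\widehat D^\top(\widehat\Omega+r^{-1}I)^{-1},\qquad \hat\psi=\widehat Lb,\qquad \widehat W=\widehat L\widehat D,\qquad \widehat W_1=\widehat L\widehat\Omega\widehat L^\top .$$

4. Partition $\mathbb R^d$ into cubes of side $h=n^{-1/d}\log n$, and group the fourth part by the cube containing $\check U_i$. In each group, regress every entry of $\check G_i$ on the products of the $Z_{ik}$ with polynomials in $\check U_i$ of degree below $s$. Let $R_i$ be the residual matrices and $\widehat A_W=n_1^{-1}\sum_iR_i^\top WR_i$.

5. Summing over the fourth part, and using generalized inverses if necessary, set
$$\hat\theta=\check\theta+\widehat A_{\widehat W}^{-1}\,n_1^{-1}\sum_iR_i^\top\hat\psi(\check\varepsilon_i),\qquad \widehat V=\widehat A_{\widehat W}^{-1}\widehat A_{\widehat W_1}\widehat A_{\widehat W}^{-1}.$$

To describe the efficiency of $\hat\theta$, let $\Phi_u(S)=u^2(uI+S)^{-1}$ for $u>0$, and let $\Phi_0=0$. For $0\le S\le T$, define
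$$J(S)=wI+\Phi_{1-w}(S),\qquad W(S)=\Phi_w(T-S)+\Phi_{1-w}(S).\tag{2.1}$$
These matrices have a simple interpretation. Suppose that a fraction $1-w$ of the subjects have normal effects, which account for the share $S$ of the covariance. The others draw their effects from a large, well separated finite set. Knowledge of that set removes their effects and yields the information $J(S)$. Without it, their effects look normal and only $W(S)$ is available.

By a loss we mean a bounded, continuous, even function $\ell\ge0$ with convex sublevel sets. Let $\bar\ell(V)$ be its expectation under $\mathcal N(0,V)$.

**Theorem 1.** *Along any sequence $(\theta,M,f)$ satisfying (C1)–(C4),*
$$n^{1/2}\widehat V^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,I).$$
*Moreover, there are matrices $0\le S\le T$, depending on $f$, such that*
$$\mathcal I(f)\le J(S)+o(1),\qquad \widehat V\le A_{W(S)}^{-1}+o_p(1),$$
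*and $E\ell\{n^{1/2}(\hat\theta-\theta)\}\le\bar\ell(A_{W(S)}^{-1})+o(1)$ for every loss $\ell$.*

Put $J_*=wI+(1-w)\Sigma^{-1}$. We show in the Supplement that
$$W(S)\ge\Sigma^{-1}+\{J(S)-J_*\}^2,\qquad W(S)\ge J(S)-wT(wI+T)^{-1}.\tag{2.2}$$
Thus $\hat\theta$ is asymptotically never worse than the benchmark $A_{\Sigma^{-1}}^{-1}$. It is uniformly better when $\mathcal I(f)\ge J_*+\gamma I$ for a fixed $\gamma>0$. It also supports Wald tests for the rows of $\beta_{-d}$.

**Corollary 1.** *Assume (C1)–(C4), and let $Q$ be a fixed matrix of full row rank. If $Q\theta=q_0$, then $n(Q\hat\theta-q_0)^\top(Q\widehat VQ^\top)^{-1}(Q\hat\theta-q_0)$ is asymptotically chi-square with $\mathrm{rank}(Q)$ degrees of freedom.*

We next show that no pair $\{J(S),W(S)\}$ can be improved. Fix $\theta_0$ with $|\theta_0|<C_0$, and take links $M_0$ with $\|M_0\|_s\le C_0/2$. Let $\Theta_n$ consist of the pairs with $|\theta-\theta_0|+\|M-M_0\|_s\le n^{-1/3}$. The local minimax risk at information level $J$ is
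$$\mathcal R_n(J)=\inf_{\bar\theta}\ \sup_{(\theta,M)\in\Theta_n}\ \sup_{f\in\mathcal F:\ \mathcal I(f)\ge J}E\ell\{n^{1/2}(\bar\theta-\theta)\}.$$
The infimum is over all estimates, which may use $\theta_0$, $M_0$ and the law of $(x,z)$. In the next two theorems, (C2) and $A_W$ refer to $(\theta_0,M_0)$.

**Theorem 2.** *Assume (C1)–(C3) and $r\ge c\log n$. For every loss, every $\gamma>0$ and every sequence $0\le S\le T$,*
$$\liminf_{n\to\infty}\big[\mathcal R_n\{J(S)-\gamma I\}-\bar\ell(A_{W(S)}^{-1})\big]\ge0 .$$

We call $W$ a *minimax weight at level $J$* if, for every loss,
$$\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\big|\mathcal R_n(J-\gamma I)-\bar\ell(A_W^{-1})\big|=0 .$$

**Theorem 3.** *Assume (C1)–(C4). The following are minimax weights, and $\hat\theta$ attains the minimax risk in each case.*

*(i) At any level $J\le J_*$, the weight $\Sigma^{-1}$. If $\det\Sigma\ge n^2$, this covers every $J\le I$.*

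*(ii) At the maximal level $J=I$, the weight $(1-w)I+w(I+T/w)^{-1}$.*

*(iii) If $T=\tau I$, at level $jI$ with $w+(1-w)/(1+\tau)<j\le1$, the weight*
$$\Big\{j-w+\frac{w^2}{1+\tau-(1-w)^2/(j-w)}\Big\}I .$$

The procedure does not use $J$, so one estimate is minimax at all these levels.

## 3. NUMERICAL ILLUSTRATIONS

We evaluate Theorem 3 for $T=\tau I$. Put $\lambda=n^{2/r}$, so that $w=\min\{1,\tau/(\lambda-1)\}$. The minimax weights are then scalar. Their efficiency relative to weighted least squares is $1+\tau$ times that scalar, whatever the links and the design.

At level $I$, a known error law would suggest the efficiency $1+\tau$. By Theorem 3(ii), the minimax efficiency is
$$(1+\tau)\Big\{1-\frac{\tau}{\max(\lambda,1+\tau)}\Big\}\le\frac{(1+\lambda)^2}{4\lambda}=\cosh^2\Big(\frac{\log n}{r}\Big),\tag{3.1}$$
with equality at $\tau=(\lambda-1)/2$. Beyond that point, larger subject effects increase the potential gain but reduce the guaranteed gain. The guaranteed gain disappears at $\tau=\lambda-1$.

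Table 1 gives the values for $\tau=3$. They are computed from the asymptotic formulas and are not simulations. In this example, no gain can be guaranteed once $r\ge\log_2n$.

Table 1: Minimax efficiency relative to weighted least squares when $T=3I$.

| Level $j$ | $\lambda\le4$ | $\lambda=7$ | $\lambda=13$ | $\lambda=31$ | Known law, $4j$ |
|---|---|---|---|---|---|
| 0.50 | 1.00 | 1.00 | 1.14 | 1.62 | 2.00 |
| 0.75 | 1.00 | 1.33 | 2.09 | 2.61 | 3.00 |
| 1.00 | 1.00 | 2.29 | 3.08 | 3.61 | 4.00 |

## 4. CONCLUDING REMARKS

Under (C1)–(C4), we have found how far the efficiency of inverse covariance weighting in model (1.1) can be improved. The least favourable laws are smooth and symmetric, and the obstacle is their dimension. The bound is a worst case statement. It does not rule out larger gains under further structure, such as independent components of $\xi$.

Our estimate searches over very large finite sets and serves to show that the bound is attainable. Whether an algorithm running in time polynomial in $n$ can attain it is open. We have also treated $d$, $T$ and the measurement covariance as known. The lower bound remains valid when they are unknown, but we have not studied attainability in that case.

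## REFERENCES

Anderson, T.W. (1955). "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities." *Proceedings of the American Mathematical Society*, **6**, 170–176.

Bickel, P.J. (1982). "On adaptive estimation." *Annals of Statistics*, **10**, 647–671.

Chatterjee, S. and Diaconis, P. (2018). "The sample size required in importance sampling." *Annals of Applied Probability*, **28**, 1099–1135.

Ding, Y., Jiang, Y., Li, R., and Xue, L. (2026). "Optimal transport rank regression for robust multivariate-response regression." arXiv:2611.26467.

Fan, G., Zhu, L., and Ma, S. (2017). "Nonlinear interaction detection through model-based sufficient dimension reduction." *Statistica Sinica*, preprint, doi:10.5705/ss.202017.0206.

Feng, O.Y., Kao, Y.-C., Xu, M., and Samworth, R.J. (2024). "Optimal convex M-estimation via score matching." arXiv:2403.16688.

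Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. (2025). "Stein's unbiased risk estimate and Hyvärinen's score matching." arXiv:2502.20123.

Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). "Convergence of smoothed empirical measures with applications to entropy estimation." *IEEE Transactions on Information Theory*, **66**, 4368–4391.

Gupta, S., Lee, J.C.H., and Price, E. (2023). "Finite-sample symmetric mean estimation with Fisher information rate." arXiv:2306.16573.

Hodgson, D.J., Linton, O., and Vorkink, K. (2002). "Testing the capital asset pricing model efficiently under elliptical symmetry: a semiparametric approach." *Journal of Applied Econometrics*, **17**, 617–639.

Hyvärinen, A. (2005). "Estimation of non-normalized statistical models by score matching." *Journal of Machine Learning Research*, **6**, 695–709.

Li, B., Cook, R.D., and Chiaromonte, F. (2003). "Dimension reduction for the conditional mean in regressions with categorical predictors." *Annals of Statistics*, **31**, 1636–1668.

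Nirenberg, L. (1959). "On elliptic partial differential equations." *Annali della Scuola Normale Superiore di Pisa*, **13**, 115–162.

Saha, S. and Guntuboyina, A. (2020). "On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising." *Annals of Statistics*, **48**, 738–762.

Shannon, C.E. (1948). "A mathematical theory of communication." *Bell System Technical Journal*, **27**, 379–423, 623–656.

Stone, C.J. (1975). "Adaptive maximum likelihood estimators of a location parameter." *Annals of Statistics*, **3**, 267–284.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

Wyner, A.D. (1975). "The common information of two dependent random variables." *IEEE Transactions on Information Theory*, **21**, 163–179.

## SUPPLEMENT: TECHNICAL DETAILS

### S1. Preliminaries

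Write $v^{\otimes2}=vv^\top$ and $\rho=-\nabla\log f$. Inside expectations, functions on $\mathbb R^r$ are evaluated at an independent error $\varepsilon$, with any estimated quantities held fixed. Differentiation of the convolution and Gaussian integration by parts give
$$\rho(\varepsilon)=E(\eta\mid\varepsilon),\qquad E(g\rho^\top)=E(g\eta^\top)=E\nabla g,\qquad \mathcal I(f)=E\rho^{\otimes2}=I-E(\eta-\rho)^{\otimes2},\tag{S.1}$$
for smooth $g$ with bounded derivatives. The matrix $\Phi_u(S)$ is decreasing in $S\ge0$. It is $1$-Lipschitz in operator norm in each of $u$ and $S$.

A sequence is *negligible* if it is $O(r^{-t})$ for every $t>0$. Under (C4), $n^{-c}$ is negligible, and factors $r^C$ can be absorbed into it by decreasing $c$.

*Proof of (2.2).* The second inequality follows from $\Phi_w(T-S)\ge\Phi_w(T)$. The first is immediate if $w=1$. Otherwise put $\pi_1=w$, $\pi_2=1-w$, $J_1=\Phi_w(T-S)/\pi_1$ and $J_2=\Phi_{1-w}(S)/\pi_2$. Then $\sum_i\pi_iJ_i^{-1}=\Sigma$ and $J_i^{-1}\ge I$, so
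$$W(S)-\Sigma^{-1}=\sum_i\pi_i(J_i-\Sigma^{-1})J_i^{-1}(J_i-\Sigma^{-1})\ge\{\pi_2(J_2-\Sigma^{-1})\}^2=\{J(S)-J_*\}^2.\qquad\square$$

### S2. The Error Score

**Lemma 1.** *For any sequence $f\in\mathcal F$, there are $0\le S\le T$ and $L=(L_1,L_2)$ with $LL^\top=o(r)$ such that $\psi=L_1\chi\rho+L_2\varepsilon$ satisfies*
$$\mathcal I(f)\le J(S)+o(1),\qquad \mathcal I(f)-E(\rho-\psi)^{\otimes2}\ge W(S)-o(1).$$

*Proof.* Put $u=1-w$. By passing to subsequences, we may assume that $u\to0$ or $u\ge c$. In the first case take $S=0$, $L_1=0$ and $L_2=\Sigma^{-1}$. Then $J(0)=I$, and (S.1) gives $\mathcal I(f)-E(\rho-\psi)^{\otimes2}\ge\Sigma^{-1}=W(0)+o(1)$.

Suppose that $u\ge c$. The variable $\varepsilon^\top K\varepsilon-\xi^\top K\xi-\mathrm{tr}K$ has mean zero and variance $O(r)=o(\kappa^2)$. Also $E\xi^\top K\xi\le\mathrm{tr}(KT)=w\,\mathrm{tr}(I-K)$, and $\mathrm{tr}(I-K)\ge cr$. Markov's inequality gives
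$$1-E\chi\le\mathrm{pr}\{\xi^\top K\xi>\mathrm{tr}(I-K)-3\kappa\}+o(1)\le w+o(1).$$
Hence $\bar\chi=\chi\min(1,u/E\chi)$ takes values in $[0,1]$ and has mean $u+o(1)$.

Differentiating $\chi$ and using $E\varepsilon^{\otimes2}\le\Sigma$ shows that $E(\varepsilon\nabla\bar\chi^\top)$ and $E\nabla^2\bar\chi$ are $O(1/\kappa)$. Integration by parts therefore yields
$$E(\bar\chi\varepsilon\rho^\top)=E(\bar\chi\varepsilon\eta^\top)=uI+o(1),\qquad E(\bar\chi\eta^{\otimes2})=uI+o(1).$$
Expanding $\xi^{\otimes2}=(\varepsilon-\eta)^{\otimes2}$ then gives $E(\bar\chi\varepsilon^{\otimes2})\le uI+T+o(1)$.

Let $F=E(\bar\chi\rho^{\otimes2})$. Conditional Jensen's inequality, with the weights $\bar\chi$ and $1-\bar\chi$, gives
$$F\le uI+o(1),\qquad \mathcal I(f)-F\le wI+o(1).$$
Expanding $E[\bar\chi\{\rho-u(uI+T)^{-1}\varepsilon\}^{\otimes2}]\ge0$ gives $F\ge\Phi_u(T)-o(1)$. Thus $S_0=u^2F^{-1}-uI$ satisfies $-tI\le S_0\le T+tI$ for some positive $t=o(1)$. Set $S=(S_0+tI)/\{1+2t/\lambda_{\min}(T)\}$. Then $0\le S\le T$ and $F=\Phi_u(S)+o(1)$, which proves the first assertion.

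Given $\varepsilon$, let $\omega$ be Bernoulli with mean $\bar\chi(\varepsilon)$. Put $\zeta=\varepsilon-(I+S/u)\omega\rho$. Because $(I+S/u)F=uI+o(1)$, we have
$$E(\zeta\omega\rho^\top)=o(1),\qquad E(\zeta\rho^\top)=wI+o(1),\qquad E\zeta^{\otimes2}\le wI+T-S+o(1).$$
Take $L_2=w(wI+T-S)^{-1}$ and $\psi_0=\omega\rho+L_2\zeta$. These relations give
$$E(\psi_0\rho^\top)=W(S)+o(1),\qquad E\psi_0^{\otimes2}\le W(S)+o(1).$$
The second assertion therefore holds for $\psi_0$. By Jensen's inequality it also holds for $\psi=E(\psi_0\mid\varepsilon)$, which has the required form with $LL^\top=O(1)$. $\square$

**Lemma 2.** *The quantity $\min_{a\in\mathcal A}E(\chi^2|\rho_a-\rho|^2)$ is negligible, uniformly over $\mathcal F$.*

*Proof.* We may assume $w<1$, so that $\det K=n^{-2}$. Let $g$ be the $\mathcal N(0,K^{-1})$ density, and put $\pi(a,e)=\phi(e-a)/f(e)$. Then
$$\pi(\xi,\varepsilon)=n\,\frac{g(\varepsilon)}{f(\varepsilon)}\exp\{(\varepsilon^\top K\varepsilon-|\eta|^2)/2\}.$$
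Markov's inequality gives $\mathrm{pr}(g/f>e^{\kappa/8})\le e^{-\kappa/8}$. The chi-square tail bound gives $\mathrm{pr}(|\eta|^2<r-\kappa/4)\le e^{-\kappa^2/(64r)}$. When $\chi>0$, we have $\varepsilon^\top K\varepsilon\le r-\kappa$. With $\Lambda=ne^{-\kappa/4}$, it follows that $\mathrm{pr}\{\chi>0,\ \pi(\xi,\varepsilon)>\Lambda\}$ is negligible. The ratio $\Lambda/N$ is negligible too.

Draw $a_1,\dots,a_N$ independently from the law of $\xi$. Let $v_0(\xi)=1$, $v_1(\xi)=\xi$ and $\bar v_l(e)=N^{-1}\sum_jv_l(a_j)\pi(a_j,e)$. The function $\pi(\cdot,e)$ is the density of the posterior law of $\xi$ relative to its prior law. Split each summand according to whether $\pi\le\Lambda$, and bound the first part through its variance. This gives
$$E_a|\bar v_l(e)-E(v_l\mid\varepsilon=e)|\le\Big\{\frac\Lambda N E(|v_l|^2\mid\varepsilon=e)\Big\}^{1/2}+2E\{|v_l|1(\pi>\Lambda)\mid\varepsilon=e\}.$$
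By the Cauchy–Schwarz inequality, the integral of the right side against $\chi f$ is negligible.

Moreover, $\mathrm{pr}(\max_j|a_j|>r^3)\le2Ne^{-r^2}\to0$. Some realization therefore has $\max_j|a_j|\le r^3$ and negligible integrated errors for both $l=0,1$. For this realization, $|\bar v_1/\bar v_0|\le r^3$ and
$$\rho-\rho_a=(\bar v_1/\bar v_0)(1-\bar v_0)+\bar v_1-E(\xi\mid\varepsilon).$$
Thus $E(\chi|\rho_a-\rho|)$ is negligible. Since $E|\rho_a-\rho|^3\le r^C$, the Cauchy–Schwarz inequality shows that $E(\chi^2|\rho_a-\rho|^2)$ is negligible.

Finally, round the coordinates of each $a_j$ toward zero to multiples of $1/n$. On the support of $\chi$, where $|e|\le Cr^{1/2}$, this changes $\rho_a$ by at most $r^C/n$. $\square$

### S3. The Regression Function

**Lemma 3.** *We have $\|\check\mu-\mu\|+\|\check G-G\|+|\check\theta-\theta|=O_p(n^{-1/4-c})$.*

*Proof.* Put $\nu=n^{-s/(2s+d)}$. A scalar $C^s$ ball on a bounded cube of $\mathbb R^d$ has uniform $t$-entropy $O(t^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applying this to each entry shows that the set in Step 1 has log cardinality at most $r^Cn\nu^2$.

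For a candidate $\mu'$, the variable $|y-\mu'|^2-|y-\mu|^2$ has mean $\|\mu'-\mu\|^2$. Its $j$th absolute moment is at most $j!(Cr)^j\|\mu'-\mu\|^2$ for $j\ge2$. By Bernstein's inequality and a union bound, with probability tending to one, every sample mean is within $\|\mu'-\mu\|^2/2+r^C\nu^2$ of its expectation. Hence $\|\check\mu-\mu\|=O_p(r^C\nu)$.

Put $H(x)=M(\beta^\top x)$, and define $\check H$ likewise. By (C1), $\check H-H$ is $O_p(r^C\nu)$ in $L^2([0,1]^p)$. On this cube, the interpolation inequality of Nirenberg (1959) states that $\|\nabla g\|\le C\|g\|^{1-1/s}\|g\|_{W^{s,2}}^{1/s}$. Apply it to each entry and sum by Hölder's inequality. Since $s>2+d/2$,
$$\|\nabla(\check H-H)\|=O_p\{r^Cn^{-(s-1)/(2s+d)}\}=O_p(n^{-1/4-c}).$$
The columns of $G$ are $X_{d+j}(\partial_lH)z$ with $l\le d$, so the bound for $\check G$ follows. Writing $B=\beta_{-d}$, we also have
$$\sum_{l\le d}(\check B-B)_{jl}\,\partial_lH=\partial_{d+j}(\check H-H)-\sum_{l\le d}\check B_{jl}\,\partial_l(\check H-H).$$
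Thus $\|G(\check\theta-\theta)\|=O_p(n^{-1/4-c})$. The inequality $E(G^\top G)\ge A_I\ge cI$ completes the proof. $\square$

**Lemma 4.** *Let $\theta'-\theta\to0$ and $g=G-\Pi_{\theta'}G$. Then $|g|\le C$ and $E(g^\top Wg)=A_W+o(1)$, uniformly over $0\le W\le I$. Consequently, $A_W$ varies by $o(1)$ over $\Theta_n$.*

*Proof.* Let $U'$ be the index at $\theta'$. Condition (C1) gives $E(zz^\top\mid U')\ge cI$. Hence $\Pi_{\theta'}G=\sum_kZ_kH_k(U')$ for matrix functions with $|H_k|\le C$. By orthogonality, $E(g^\top Wg)$ is the Loewner minimum, over such functions, of
$$E\Big[\Big\{G-\sum_kZ_kH_k(U')\Big\}^\top W\Big\{G-\sum_kZ_kH_k(U')\Big\}\Big].$$
The matrix $A_W$ is the same minimum with $U$ in place of $U'$.

Write $G=\Gamma(U,x_{-d},z)$, where $\Gamma$ is bounded and Lipschitz uniformly in $n$. Replacing $G$ with $\Gamma(U',x_{-d},z)$ changes the display by $o(1)$. The laws of $(U',x_{-d},z)$ and $(U,x_{-d},z)$ differ by $o(1)$ in total variation, by $L^1$ continuity of translations and dominated convergence. The two objectives thus differ by $o(1)$ uniformly, and so do their minima. The last assertion follows because $G$ varies uniformly by $o(1)$ over $\Theta_n$. $\square$

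**Lemma 5.** *We have $\sum_iR_i=0$, $\widehat A_I\le CI$, and $\max_i|R_i|\le r^C$ with probability tending to one. For nonrandom $0\le W\le I$, we have $\widehat A_W\ge A_W-o_p(1)$.*

*Proof.* The first two claims hold because the regressors include a constant and $|\check G_i|\le C$. The density of $\check U$ is bounded. By Chernoff's bound, with probability tending to one, no cube contains more than $C(\log n)^{d+1}$ observations. Within each cube $\sum|R_i|^2\le\sum|\check G_i|^2$, which gives the third claim.

Condition on the first part of the data. Let $P$ be the sample projection in Step 4, and put $g=G-\Pi_{\check\theta}G$. We first show that
$$n_1^{-1}\sum_i|(Pg)_i|^2=o_p(1).\tag{S.2}$$
Fix $t\in(0,1/2)$. Call a cube interior if it contains the index of some $x\in[t,1-t]^d\times[0,1]^{p-d}$. The other cubes have total probability at most $Ct$. Since $g$ is bounded, they contribute at most $Ct$ to the expectation of the left side of (S.2).

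For large $n$, the density of $\check U$ is at least some $c_t>0$ throughout every interior cube. To see this, integrate the density of $x$ over values of $x_{-d}$ within $t/(2C_0)$ of the point in the definition. After rescaling the cube, the regressors are therefore bounded, and their population Gram matrix has eigenvalues bounded below. They are also orthogonal to each entry of $g$.

Suppose that an interior cube contains $m\ge1$ observations. By Chebyshev's inequality, the sample Gram matrix is at least half the population matrix, except with probability $C_t/m$. The exceptional event contributes at most $Cm\cdot C_t/m$ to $E\sum|(Pg)_i|^2$ over this cube. Its complement contributes at most $C_t$, by orthogonality. There are $O(h^{-d})=o(n)$ cubes. Letting $n\to\infty$ and then $t\to0$ proves (S.2).

Write $\langle R,g\rangle=n_1^{-1}\sum_iR_i^\top Wg_i$. By (S.2), Lemmas 3 and 4, and Chebyshev's inequality,
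$$\langle R,g\rangle=\langle\check G,g-Pg\rangle=A_W+o_p(1),\qquad\langle g,g\rangle=A_W+o_p(1).$$
Expanding $\langle R-g,R-g\rangle\ge0$ gives the last claim. $\square$

### S4. Proof of Theorem 1 and Corollary 1

*The score.* By (S.1), the criterion in Step 2, evaluated at a true error, has expectation
$$E(\chi^2|\rho_a-\rho|^2)-E(\chi^2|\rho|^2).$$
The derivatives of $e-\rho_a(e)$ are cumulants of a law supported in the ball of radius $r^3$. Hence the criterion and its gradient are bounded by $r^C$, and so are the first two derivatives of $b$.

By Lemma 3, using residuals in place of errors changes the average criterion by $O_p(n^{-c})$, uniformly in $a$. Also, $n_0^{-1}\log|\mathcal A|\le r^CN/n$ is negligible. Hoeffding's inequality, a union bound and Lemma 2 show that $E(\chi^2|\rho_{\hat a}-\rho|^2)$ is negligible in probability.

*The weight.* Put $D=E\nabla b=E(b\rho^\top)$ and $\Omega=\mathrm{cov}(b)$. By Lemma 3 and Chebyshev's inequality, $\widehat D-D$ and $\widehat\Omega-\Omega$ are $O_p(n^{-1/4-c})$. Since $|\widehat L|\le r^C$,
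$$E\nabla\hat\psi=\widehat W+O_p(n^{-1/4-c}),\qquad \mathrm{cov}(\hat\psi)=\widehat W_1+o_p(1).\tag{S.3}$$
Completing the square shows that, for every $L$,
$$\widehat W\ge L\widehat D+\widehat D^\top L^\top-L(\widehat\Omega+r^{-1}I)L^\top,$$
with equality at $\widehat L$. Take $S$ and $L$ from Lemma 1. Since $E|Lb-\psi|^2$ is negligible in probability,
$$\widehat W\ge\mathcal I(f)-E(\rho-Lb)^{\otimes2}-o_p(1)\ge W(S)-o_p(1).$$
Taking $L=\widehat L$ instead gives $\widehat W\le\mathcal I(f)-\mathrm{cov}(\rho-\hat\psi)+o_p(1)\le I+o_p(1)$. Regressing $\hat\psi$ on $\eta$ and using (S.1) and (S.3) gives $\widehat W_1\ge\widehat W^2-o_p(1)$. By construction, $\widehat W_1\le\widehat W$.

By (2.2) and Lemma 5, the eigenvalues of $\widehat A_{\widehat W}$ and $\widehat V$ thus lie in $[c,C]$ with probability tending to one. Moreover,
$$\widehat V\le\widehat A_{\widehat W}^{-1}\le A_{W(S)}^{-1}+o_p(1).$$

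*The expansion.* Condition on the first three parts and on the covariates of the fourth. Put $\Delta_i=\mu_i-\check\mu_i$, so that $n_1^{-1}\sum|\Delta_i|^2=O_p(n^{-1/2-c})$. Taylor's theorem gives
$$\hat\psi(\check\varepsilon_i)=\hat\psi(\varepsilon_i)+(E\nabla\hat\psi)\Delta_i+\{\nabla\hat\psi(\varepsilon_i)-E\nabla\hat\psi\}\Delta_i+O(r^C|\Delta_i|^2).$$
Multiply by $R_i^\top$ and average. The third term is conditionally centred, with variance at most $r^Cn^{-2}\sum|\Delta_i|^2$. The third and fourth terms therefore contribute $o_p(n^{-1/2})$. By (S.3), so does replacing $E\nabla\hat\psi$ with $\widehat W$ in the second term.

Next,
$$\Delta_i=G_i(\theta-\check\theta)+(M-\check M)(\check U_i)z_i+O(|\theta-\check\theta|^2).$$
In each cube, $M-\check M$ is within $Ch^s=o(n^{-1/2})$ of a polynomial of degree below $s$. The residuals $R_i$ annihilate the contribution of this polynomial. By Lemma 3, we may replace $G_i$ with $\check G_i$ at a cost of $o_p(n^{-1/2})$. Since $n_1^{-1}\sum R_i^\top\widehat W\check G_i=\widehat A_{\widehat W}$ and $\sum R_i=0$, we obtain
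$$\hat\theta-\theta=\widehat A_{\widehat W}^{-1}\,n_1^{-1}\sum_iR_i^\top\{\hat\psi(\varepsilon_i)-E\hat\psi\}+o_p(n^{-1/2}).$$

The summands are conditionally independent, their Lyapunov ratio is $O_p(r^Cn^{-1/2})$, and $n_1/n\to1$. By (S.3), the conditional law of $n^{1/2}(\hat\theta-\theta)$ is within $o_p(1)$ of $\mathcal N(0,\widehat V)$ in bounded Lipschitz distance. The matrix $\widehat V$ is fixed by the conditioning, so asymptotic normality and Corollary 1 follow. The risk bound follows because $\bar\ell$ is bounded, continuous and nondecreasing in the Loewner order (Anderson, 1955). $\square$

### S5. Proof of Theorem 2

Fix a small $\delta>0$. Constants multiplying $\delta$ below do not depend on $\delta$; other constants may.

*Step 1: a submodel.* At $(\theta_0,M_0)$, the function $G$ is bounded and Lipschitz in $(x,z)$, uniformly in $n$. There is thus a partition $E_1,\dots,E_m$ of the design space, independent of $n$, and matrices $|G_j|\le C$ such that $|G-\sum_jG_j1_{E_j}|\le\delta$. Choose smooth, compactly supported $\alpha_j:\mathbb R^d\to\mathbb R^q$ with $\|\alpha_j(U)^\top z-\Pi_{\theta_0}1_{E_j}\|\le\delta/m$. For $t\in\mathbb R^{d(p-d)}$, put
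$$\theta_t=\theta_0+n^{-1/2}t,\qquad M_t=M_0-n^{-1/2}\sum_jG_jt\,\alpha_j^\top .$$
For fixed $t$, this pair eventually lies in $\Theta_n$, and uniformly in $(x,z)$,
$$\mu_t=\mu_0+n^{-1/2}G^*t+O(n^{-1}),\qquad G^*=G-\sum_jG_j\,\alpha_j(U)^\top z .$$
We have $\|G^*-\widetilde G\|\le C\delta$. Let $\mathcal V$ be the span of the columns of the $G_j$. Its dimension is bounded, and $G^*$ is uniformly within $\delta$ of a matrix with columns in $\mathcal V$.

*Step 2: a random error law.* Put $w'=(1-\delta)^2w$ and $u=1-w'\ge\delta$. Let $P$ project onto $S^{1/2}(uI+S)^{-1}\mathcal V$, and set $S'=S^{1/2}PS^{1/2}$. Then $0\le S'\le S$, and $S'$ has bounded rank. For $v\in\mathcal V$ we have $(uI+S')(uI+S)^{-1}v=v$, so
$$\Phi_u(S')v=\Phi_u(S)v .\tag{S.4}$$
Define $T_1=(T-S')/\{(1-\delta)w\}$ and $T_2=S'/u$. Dividing $T/w$ by $1-\delta$ raises $\log\det(I+T/w)$ by at least $c\delta r$. By eigenvalue interlacing, subtracting $S'$ lowers the result by $O(1)$. Hence (1.3) gives, for some $c_1>0$ and all large $n$,
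$$\tfrac12\log\det(I+T_1)\ge\log n+4c_1r.\tag{S.5}$$

Let $N_1=\lceil ne^{c_1r}\rceil$, and draw $a_1,\dots,a_{N_1}$ independently from $\mathcal N(0,T_1)$. Given these atoms, generate $\xi$ as follows. With probability $w'$, take $\xi=\pm a_j$ with a uniform index and sign. Otherwise draw $\xi$ from $\mathcal N(0,T_2)$. Denote the resulting error density by $f_a$.

This law has mean zero. Since $r^2/N_1\to0$, Chebyshev's inequality applied to the standardized atoms gives $N_1^{-1}\sum a_j^{\otimes2}\le(1+\delta)T_1$ with probability tending to one. On that event,
$$E(\xi\xi^\top\mid a)\le(1-\delta^2)(T-S')+S'\le T.$$
Unconditionally, $\xi$ is a mixture of two normal vectors with bounded covariance matrices, so $E\{\exp(|\xi|/r)-1\}\to0$. Markov's inequality now gives $\mathrm{pr}(f_a\in\mathcal F)\to1$.

*Step 3: its Fisher information.* Define a predictor of $\eta$ as follows. If $|e|^2\le r+\mathrm{tr}(T_1)/2$, put $\hat\eta(e)=(I+T_2)^{-1}e$. Otherwise, let $\hat\eta(e)$ be $e$ minus the nearest of the points $\pm a_j$. Say that this rule fails if it selects the wrong mixture component or the wrong atom. We bound the probability of failure jointly over $(a,\xi,\eta)$.

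Since $\mathrm{tr}\,T_1\ge cr$ and $\mathrm{tr}\,T_2=O(1)$, Gaussian concentration bounds the probability of a wrong component by $Ce^{-cr}$.

In the atomic component we may take $\xi=a_1$ by symmetry. Let $g_1$ be the $\mathcal N(0,I+T_1)$ density. Then
$$\log\frac{\phi(\varepsilon-a_1)}{g_1(\varepsilon)}=\tfrac12\log\det(I+T_1)+\tfrac12\{\varepsilon^\top(I+T_1)^{-1}\varepsilon-|\eta|^2\}.$$
Both quadratic forms are chi-square with $r$ degrees of freedom. By (S.5), the ratio exceeds $ne^{3c_1r}$ except with probability $Ce^{-cr}$. For $j\ne1$, each ratio $\phi(\varepsilon\pm a_j)/g_1(\varepsilon)$ has mean one. The probability that any of them reaches $ne^{3c_1r}$ is at most $4e^{-2c_1r}$. Finally, $-a_1$ is as close to $\varepsilon$ as $a_1$ only if $a_1^\top\eta\le-|a_1|^2$. This has probability at most $Ee^{-|a_1|^2/2}=\det(I+T_1)^{-1/2}$.

Failure is therefore exponentially unlikely in $r$. Since $|\hat\eta|\le|\varepsilon|+|a_1|$, the Cauchy–Schwarz inequality gives $E\{|\eta-\hat\eta|^21(\text{failure})\}\to0$. Without failure, $\hat\eta=\eta$ in the atomic component, and $\hat\eta$ is the linear predictor in the normal component. A conditional mean minimizes the mean squared error matrix. Thus (S.1) and Markov's inequality over $a$ yield
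$$\mathcal I(f_a)\ge I-u\{I-(I+T_2)^{-1}\}-o_p(1)=w'I+\Phi_u(S')-o_p(1)\ge J(S)-C\delta I-o_p(1).$$
If $C\delta<\gamma$, then with probability tending to one, $f_a$ belongs to the class defining $\mathcal R_n\{J(S)-\gamma I\}$. Since $\ell$ is bounded, it suffices to bound from below the risk averaged over $a$.

*Step 4: the usable information.* Reveal the mixture component of each observation, and its atom index and sign when it has them. Reveal $\xi_i$ as well whenever another observation has the same atom index. The expected fraction of such observations is at most $n/N_1\to0$. These revelations can only lower the minimax risk, and their law does not depend on $t$.

Integrate out the unrevealed atoms, each of which is used at most once. Given the covariates and the revealed variables, the vectors $y_i-\mu_{t,i}$ are independent and normal with known means. Their covariance matrices $C_i$ equal $I+T_1$, $I+T_2$ or $I$. The log likelihood ratio of $t$ against zero is therefore
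$$t^\top\zeta_n-\tfrac12t^\top B_nt+o_p(1),\qquad B_n=n^{-1}\sum_iG_i^{*\top}C_i^{-1}G_i^*,$$
where, under $t=0$, $\zeta_n$ is conditionally $\mathcal N(0,B_n)$. Chebyshev's inequality gives $B_n=E(G^{*\top}W'G^*)+o_p(1)$, with
$$W'=\Phi_{w'}\{(1-\delta)(T-S')\}+\Phi_u(S').$$
By $S'\le S$ and (S.4), we have $v^\top W'v\le v^\top W(S)v+C\delta|v|^2$ for $v\in\mathcal V$. Also $cI\le W'\le I$. For small $\delta$, Step 1 now gives
$$cI\le E(G^{*\top}W'G^*)\le A_{W(S)}+C\delta I .$$

Every subsequence has a further subsequence on which the matrices in this display converge. Along it, the experiment is locally asymptotically normal with a nonsingular information matrix $B$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every sequence of estimates then satisfies
$$\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}E_t\,\ell\{n^{1/2}(\bar\theta-\theta_t)\}\ge\bar\ell(B^{-1}).$$
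Consequently,
$$\mathcal R_n\{J(S)-\gamma I\}\ge\bar\ell\{(A_{W(S)}+C\delta I)^{-1}\}-o(1).$$
Since $cI\le A_{W(S)}\le CI$, letting $\delta\downarrow0$ proves the theorem. $\square$

### S6. Proof of Theorem 3

The lower bounds follow from Theorem 2. For (i), take $S=(1-w)T$, which gives $J(S)=J_*$ and $W(S)=\Sigma^{-1}$; lowering the level only enlarges the class. For (ii), take $S=0$. For (iii), take $S=\sigma I$, where
$$\sigma=\frac{(1-w)^2}{j-w}-(1-w)\in[0,(1-w)\tau).$$
Then $J(S)=jI$, and $W(S)$ is the stated weight.

For the upper bounds, apply Theorem 1 along a sequence of parameters whose risks approach the supremum for $\hat\theta$. Let $S$ now be the matrix supplied by that theorem, so that $J(S)\ge J-\gamma I-o(1)$. By Lemma 4 and continuity of $\bar\ell$, it suffices to show that $W(S)\ge W-\gamma I-o(1)$, where $W$ is the stated weight. In (i) and (ii), this follows from the first and second inequalities of (2.2), respectively.

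In (iii), $J(S)$ and $W(S)$ are spectral functions of $S$, so consider an eigenvalue $t$ of $S$. The scalar function $W(t)$ is convex, with its minimum at $(1-w)\tau>\sigma$. Hence $W(t)\ge W(\sigma)$ if $t\le\sigma$. If $t>\sigma$, then
$$\Phi_w(\tau-t)\ge\Phi_w(\tau-\sigma),\qquad \Phi_{1-w}(t)\ge j-w-\gamma-o(1).$$
Adding these inequalities gives $W(t)\ge W(\sigma)-\gamma-o(1)$, which completes the proof. $\square$
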